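# POLYNOMIAL ALGORITHMS FOR FINDING A PIECEWISE LINEAR PATH WITH $n$ BOUNDED TURNS AMONG OBSTACLES AND WEIGHTED REGIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Two points $A,B\in\mathbb R^2$ are to be joined by a polygonal line that avoids polygonal obstacles and makes at most $n$ turns, each through an angle at most $\varphi$. We prove that the existence of such a line can be decided exactly in polynomial time, with no restriction on $n\varphi$ (Theorem 1). When the segments are charged by a piecewise constant weight and the turns by their angles, a line of cost at most $1+\varepsilon$ times the infimum is found in time polynomial in the input length, $n$, $1/\varepsilon$ and the ratio of the finite weights (Theorem 2). None of the constraints is relaxed. In particular, we obtain an approximation scheme for $k$-link paths in weighted subdivisions that uses $k$ links, where the earlier scheme uses $2k-1$ (Theorem 3). If the corner points alone are confined to a prescribed set, existence becomes NP-hard (Theorem 4).

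**Keywords:** polygonal line, turn angle, minimum-link path, weighted region problem, approximation scheme, NP-hardness.

## Introduction.

Nefedov [1] studies polygonal lines with a bounded number of bounded turns, with the aim of minimizing the cost of their segments and turns. For $n\varphi<\pi$ he describes all such lines and proves that those with corners on a grid approximate them as the mesh tends to zero. This gives an enumeration method in a convex region, with no estimate of the work needed for a given accuracy.

Among obstacles, a grid of polynomial size cannot even settle existence. Already without an angle bound, the corners of every path with the fewest links may require an exponentially fine grid [2]. We show that the problem nevertheless has polynomial algorithms.

Let $\angle(u,u')\in[0,\pi]$ be the unoriented angle between nonzero vectors, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the maximum norm. The data of the problem are rational, have total binary length $\ell$, and consist of the following.

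1. Points $A\ne B$ in the interior of a coordinate rectangle $\boldsymbol Q$, and an integer $n\ge1$.
2. Compact convex polygons $\boldsymbol R_1,\dots,\boldsymbol R_h$ with weights $w_j\in[1,\rho]\cup\{\infty\}$. They may overlap or degenerate to segments or points. Those of infinite weight are **obstacles**, and the four sides of $\boldsymbol Q$ are among them. We put
$$w(X)=\max\big(\{1\}\cup\{w_j\mid X\in\boldsymbol R_j\}\big).\qquad(0.1)$$
3. **Turn types** $l=1,\dots,r$, with angles $0<\varphi_1<\dots<\varphi_r=\varphi\le\pi$ and prices $0\le c_1\le\dots\le c_r$. Each $\varphi_l$ is given as the polar angle of an integer vector. A turn through $\alpha\le\varphi$ costs $c(\alpha)=\min\{c_l\mid\alpha\le\varphi_l\}$.

Consider a polygonal line $\boldsymbol L$ with vertices $A=B^{(0)},B^{(1)},\dots,B^{(k+1)}=B$. Consecutive vertices are distinct, and self-intersections are allowed. The line is **admissible** if $k\le n$, it meets no obstacle, and
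$$\alpha_i=\angle\big(B^{(i)}-B^{(i-1)},\,B^{(i+1)}-B^{(i)}\big)\le\varphi,\quad i=1,\dots,k.$$
Its cost is
$$f(\boldsymbol L)=|\boldsymbol L|_w+\sum_{i=1}^k c(\alpha_i),\qquad |\boldsymbol L|_w=\int_{\boldsymbol L}w\,ds.\qquad(0.2)$$
Let $f^*$ be the infimum of (0.2) over admissible lines. All running times below count bit operations.

**Theorem 1.** *In time polynomial in $\ell$ and $n$, one can decide whether an admissible line exists and, if so, construct one with rational vertices.*

**Theorem 2.** *Let $\varepsilon\in(0,1]$. In time polynomial in $\ell,n,\rho,1/\varepsilon$, one can either establish that no admissible line exists or construct an admissible line $\boldsymbol L$ with rational vertices and*
$$f(\boldsymbol L)\le(1+\varepsilon)f^*.$$

**Remark 0.1.** In [1] there are exactly $n$ corners, and zero turns are allowed. To solve that version, use the prices $c_l-c_1$ and then insert zero turns. Restoring the prices adds $nc_1$ both to the cost of the answer and to the infimum.

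Both theorems follow from a result on a closed version of the problem, in which several turns may be made at one point. Call $w:\mathbb R^2\to[1,\rho]\cup\{\infty\}$ a **regular weight** if it is lower semicontinuous, infinite outside $\boldsymbol Q$, and constant on each open face and each open edge of the arrangement of a given family $\mathcal H$ of $M$ rational lines. Its finite values are assumed rational. The set $\{w=\infty\}$ is open, so a polygonal line of finite weighted length does not meet it.

A **list** is a finite sequence of turn types, with repetitions allowed. Its **price** is the sum of their prices. Its **capacity** is the sum of their angles, truncated at $\pi$. A **route** is a polygonal line from $A$ to $B$ with a list at each corner, such that no turn angle exceeds the capacity of its list and the lists have at most $n$ entries in total. The cost $g$ of a route is its weighted length plus the prices of its lists. Let $g^*$ be the infimum of $g$.

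**Lemma 1.** *For a regular weight, in time polynomial in the input length, $n$, $\rho$ and $1/\varepsilon$, one can either establish that $g^*=\infty$ or find a route with rational vertices, of cost $g$, and a number $\bar g<\infty$ such that $g\le\bar g\le(1+\varepsilon)g^*$.*

Lemma 1 is proved in Section 2. It also gives the following result, in which the angles are unrestricted.

**Theorem 3.** *Let $\boldsymbol Q$ be subdivided into polygons with weights in $[1,\rho]\cup\{\infty\}$, each edge and vertex having the least weight of the adjacent polygons. Suppose that some path from $A$ to $B$ in $\boldsymbol Q$ with at most $k$ links has finite weighted length. Then a path with at most $k$ links, whose weighted length is within a factor $1+\varepsilon$ of the infimum over such paths, can be found in time polynomial in the input length, $k$, $\rho$ and $1/\varepsilon$.*

Theorems 1–3 are proved in Section 3. The paper [1] also considers a restriction imposed on the corners alone. In Section 4 we show that, for a nonconvex set, this is a harder problem.

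**Theorem 4.** *Given $A,B,n,\varphi$ with $n\varphi<\pi$, and a finite union $\boldsymbol Z$ of points and vertical segments, it is NP-hard to decide whether $A$ and $B$ can be joined by a polygonal line with exactly $n$ corners, all in $\boldsymbol Z$, and all turn angles at most $\varphi$. If the price of a turn may depend on its location, then, unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm approximates $f^*$ within a constant factor, even for $\rho=1$ and two distinct prices.*

**Remark 0.2 (earlier results).** Without an angle bound, minimum-link paths are computed by Suri [3] in a simple polygon and by Mitchell, Rote and Woeginger [4] among obstacles. Mitchell, Piatko and Arkin [5] approximate shortest $k$-link paths in an unweighted simple polygon. Mitchell and Papadimitriou [6] treat weighted regions with no bound on the number of links. The closest results to Theorem 3 are those of Daescu, Mitchell, Ntafos, Palmer and Yap. They come within a factor $1+\varepsilon$ of the best weighted $k$-link path using $O(k)$ links [7], and later $2k-1$ links [8]. The discrete Dubins paths of [9] combine an angle bound with conditions on link lengths, which are absent here. We know of no earlier polynomial algorithm for the problem of Theorem 1.

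**Remark 0.3 (methods).** Pushing links against vertices and retaining extreme rays are classical ideas in link problems [3–5]. Dynamic programming over rounded costs is used as in [10], and our control of bit lengths resembles that in [2]. The reduction in Theorem 4 encodes subset sums by parallel paths, in the spirit of [2, 11]. The new ingredients are Statement 1.2, which controls the weighted length when a link is pushed, and Statement 1.4, which shows that two extreme directions in each of polynomially many arcs suffice to preserve all the constraints.

## 1. Preliminary information

Throughout Sections 1 and 2, the weight $w$ is regular.

### 1.1. Reduced routes

Whenever consecutive vertices come to coincide, we identify them and join their lists. By the triangle inequality for angles, the joint list has sufficient capacity. Lists at the initial and final vertices are discarded.

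A route is **reduced** if all its turn angles lie in $(0,\pi)$. Every corner then has a nonempty list, so there are at most $n+1$ links.

**Statement 1.1.** *Any route can be made reduced by operations that do not increase its cost or enlarge it as a point set. Each operation lowers the number of links and creates at most one new link.*

***Proof.*** A corner with angle $0$ is deleted together with its list. If a corner $X$ has angle $\pi$, its two neighbours lie on one ray from $X$. Delete $X$ and add its list, which has capacity $\pi$, to the list of the nearer neighbour. The angle at the farther neighbour does not change. If the two neighbours coincide, identify them. □

### 1.2. Nodes and the sweeping inequality

Fix a rational number $\Lambda\ge\|A-B\|$ and the square $\boldsymbol Q_\Lambda=\{X\mid\|X-A\|\le\Lambda\}$. Put
$$N=\left\lceil\frac{432\,n(M+1)\rho}{\varepsilon}\right\rceil,\qquad\delta=\frac{3\Lambda}{N},\qquad E=6(M+1)\rho\delta.$$
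Then
$$12nE\le\varepsilon\Lambda/2,\qquad 2\rho\delta\le E.\qquad(1.1)$$

Let $\mathcal A$ consist of the lines of $\mathcal H$, the horizontal and vertical lines through $A$ and $B$, and the lines of the $N\times N$ grid on $\boldsymbol Q_\Lambda$, including its sides. A **node** is a vertex of the arrangement $\mathcal A$ lying in $\boldsymbol Q_\Lambda$. In particular, $A$ and $B$ are nodes. Each open face or edge of $\mathcal A$ in $\boldsymbol Q_\Lambda$ has constant weight and diameter at most $\delta$, and its vertices are nodes.

**Statement 1.2.** *Let $\boldsymbol K\subseteq\boldsymbol Q_\Lambda$ be a triangle or a convex quadrilateral, $\sigma$ one of its closed sides, and $\gamma$ the union of the other sides. If $\boldsymbol K\setminus\sigma$ contains no node, then*
$$|\sigma|_w\le|\gamma|_w+E.\qquad(1.2)$$

***Proof.*** Assume $|\gamma|_w<\infty$. Let $Z$ be an inner point of $\sigma$ that lies on no line of $\mathcal A$ transversal to $\sigma$. This excludes finitely many points. A small open half-disc centred at $Z$, on the side of $\boldsymbol K$, lies in $\boldsymbol K$ and in a single face $F$ of $\mathcal A$.

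The face $F$ has a vertex $P$ strictly on that side of the line of $\sigma$. Since $P$ is a node, $P\notin\boldsymbol K$. The segment from a point of the half-disc to $P$ therefore leaves $\boldsymbol K$ through a point $Z'\in\gamma\cap F$. We have $|Z-Z'|\le\delta$.

Let $G(Z)$ be the face of $\mathcal H$ containing $F$. It meets $\gamma$, so its weight is at most $\rho$. By lower semicontinuity, $w(Z)\le w(G(Z))$. The transversal lines of $\mathcal H$ cut $\sigma$ into at most $M+1$ pieces, and $G(Z)$ is constant on each. Thus at most $M+1$ faces occur.

For each such face $G$, the set $\sigma_G=\{Z\mid G(Z)=G\}$ lies within distance $\delta$ of $\gamma\cap G$. By convexity of $G$, the latter set is a union of at most three segments. Projecting them orthogonally onto the line of $\sigma$ gives
$$\operatorname{length}(\sigma_G)\le\operatorname{length}(\gamma\cap G)+6\delta.$$
Multiplying by $w(G)$ and summing over $G$, we obtain (1.2). □

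In particular, if $\gamma$ avoids $\{w=\infty\}$, then so does $\sigma$.

### 1.3. Routes with a node on every link

**Statement 1.3.** *For every route of cost $g<\Lambda$, there is a reduced route in $\boldsymbol Q_\Lambda$ of cost at most $g+3(n+1)E$ in which every closed link contains a node.*

***Proof.*** Since $w\ge1$, the route lies in $\boldsymbol Q_\Lambda$. Make it reduced. Call a link **free** if it contains no node.

Let $[X,Y]$ be a free link. It is neither the first nor the last, so it has adjacent links $[U,X]$ and $[Y,V]$. The points $U,V$ do not lie on the line $XY$. We move the link as follows.

**Case 1: $U$ and $V$ lie on the same side of $XY$.** Translate the line $XY$ towards that side, and let it meet $[X,U]$ and $[Y,V]$ at $X'$ and $Y'$. Stop as soon as $[X',Y']$ contains a node, or $X'=U$, or $Y'=V$, or $X'=Y'$. Replace $X,Y$ by $X',Y'$.

No direction changes. The trapezoid $X'XYY'$ has no node outside $[X',Y']$, so by (1.2) the cost increases by at most $E$. If $X'=Y'$, we have only cut off a loop, and the cost does not increase.

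**Case 2: $U$ and $V$ lie on opposite sides of $XY$.** Keep $X$ fixed and move a point $Y'$ from $Y$ towards $V$. The two turns have opposite orientations, so both angles decrease by the angle through which $[X,Y']$ has rotated. Stop as soon as $[X,Y']$ contains a node, or $Y'=V$, or the angle at $X$ vanishes. Replace $Y$ by $Y'$.

The triangle $XYY'$ has no node outside $[X,Y']$, so again the cost increases by at most $E$.

In both cases the route stays in $\boldsymbol Q_\Lambda$, and the adjacent links lose no nodes. After the move, make the route reduced again. Consider the quantity
$$2\cdot(\text{number of links})+(\text{number of free links}),$$
which is initially at most $3(n+1)$. A move does not increase it, and each operation of Statement 1.1 decreases it. Every move puts a node on a free link, or removes a link, or is followed by such an operation. Hence the process ends after at most $3(n+1)$ moves. □

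### 1.4. Steps and their replacement

The **rounded price** of a list is the sum of $\lceil c_l/E\rceil$ over its entries. Put $q_0=\lceil2\Lambda/E\rceil=O(n/\varepsilon)$. For all integers $0\le j\le n$ and $0\le p\le q_0$, fix a list of greatest capacity among those with at most $j$ entries and rounded price at most $p$. These are the **standard lists**. The empty list is one of them.

A **state** is a pair $(P,u)$, where $P$ is a node and $u$ is a direction. A **step** $(P,u)\to(P',u')$ consists of a corner
$$X=P+su=P'-tu'\in\boldsymbol Q_\Lambda,\qquad s,t\ge0,\qquad(1.3)$$
and a standard list of capacity $\Phi\ge\angle(u,u')$. If $u'=\pm u$, we require $t=0$. Thus the two states determine $X$. The **length** of the step is $|[P,X]|_w+|[X,P']|_w$.

Let $\boldsymbol D$ be the set of directions of all vectors joining two distinct nodes. It is symmetric and contains the coordinate directions. It divides the circle of directions into **cells**: the points of $\boldsymbol D$ and the open arcs between consecutive points.

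Directions $u^-,u^+$ **enclose** $u$ if they are the ends of a closed arc that contains $u$ and lies in the closure of the cell of $u$. This arc may be a single point. If $u\in\boldsymbol D$, then necessarily $u^-=u^+=u$.

A step is **standard** if its final direction $u'$ is one of the following:

- (i) an element of $\boldsymbol D$;
- (ii) the direction $u$ rotated through $\Phi$ or $-\Phi$;
- (iii) the direction of $P'-Z$, where $Z\ne P'$ is the intersection of the ray $(P,u)$ with a line of $\mathcal A$ transversal to it.

**Statement 1.4.** *Let $(P,u)\to(P',u')$ be a step of finite length $\lambda$, and let $u^-,u^+$ enclose $u$. Then there are two standard steps ending at $P'$, possibly equal, whose final directions enclose $u'$. Each starts at $(P,u^-)$ or $(P,u^+)$, uses the given list or the empty list, and has length at most $\lambda+3E$.*

***Proof.*** Let $I$ be the enclosing arc with ends $u^\pm$. If $u'$ is not an interior point of $I$, then a shortest arc from $u$ to $u'$ contains an end $u^*$ of $I$. For this end,
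$$\angle(u^*,u')\le\angle(u,u')\le\Phi.\qquad(1.4)$$
We distinguish three cases in (1.3).

**Case 1: $t=0$.** If $s>0$, then $u\in\boldsymbol D$ and $I=\{u\}$. Hence, if $u'$ is interior to $I$, we have $P'=P$. The two steps $(P,u^\pm)\to(P,u^\pm)$ with empty lists are then standard by (ii) and have the required properties.

Otherwise take $u^*$ from (1.4). Every direction $v$ with $\angle(u^*,v)\le\Phi$ gives a step $(P,u^*)\to(P',v)$ of length $\lambda$. Intersect the set of these directions with the closure of the cell of $u'$, and take the component containing $u'$. Its ends enclose $u'$ and are of type (i) or (ii).

**Case 2: $s=0<t$.** Here $u'\in\boldsymbol D$, so (1.4) applies. Also $\angle(u^*,u')\le\angle(u,u')<\pi$. Thus $(P,u^*)\to(P',u')$ is a standard step along the same segment $[P,P']$. Take it twice.

**Case 3: $s,t>0$.** Let $a,b>0$ be the angles of the triangle $PXP'$ at $P$ and $P'$. The turn angle is $a+b\le\Phi$.

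We first replace the incoming direction. The directions of $\pm(P'-P)$ belong to $\boldsymbol D$, so $I$ lies in the closed half-circle between them that contains $u$. One end $u^*$ of $I$ therefore makes an angle $a^*\in[0,a]$ with $P'-P$. The ray $(P,u^*)$ meets $[X,P']$ at a point $X^*$.

If $a^*<a$, every point of the triangle $PXX^*$ outside $[P,X^*]$ is seen from $P$ in a direction belonging to the open cell of $u$. Such a point is not a node. By (1.2),
$$|[P,X^*]|_w+|[X^*,P']|_w\le\lambda+E.\qquad(1.5)$$
For $a^*=a$ this inequality is trivial. The new turn angle is $a^*+b\le\Phi$, so we have a step $(P,u^*)\to(P',u')$ with the given list.

If $a^*=0$, then $X^*=P'$, and we apply Case 1 to the new step with the enclosing pair $u^*,u^*$. If the new step is standard, we take it twice. Assume that neither holds.

We now replace the outgoing direction. As a point $Z$ moves along the ray $(P,u^*)$, the direction of $P'-Z$ rotates strictly monotonically. Mark $Z$ if it lies on a transversal line of $\mathcal A$, or if the direction of $P'-Z$ belongs to $\boldsymbol D$ or makes the angle $\Phi$ with $u^*$. There are finitely many marked points. They include $P$ and the last point of the ray in $\boldsymbol Q_\Lambda$, but not $X^*$. Let $X^-,X^+$ be the consecutive marked points on either side of $X^*$.

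The open segment $(X^-,X^+)$ lies in one face or edge of $\mathcal A$, whose weight is finite by (1.5). Hence $|[X^*,X^\pm]|_w\le\rho\delta$. For $Z$ in this segment, the direction of $P'-Z$ stays in the open cell of $u'$, and its angle with $u^*$ stays below $\Phi$. So $X^-$ and $X^+$ are the corners of standard steps from $(P,u^*)$ whose final directions enclose $u'$.

For the same reason, the triangle $X^\pm X^*P'$ has no node outside $[X^\pm,P']$. By (1.2),
$$|[X^\pm,P']|_w\le|[X^*,P']|_w+\rho\delta+E.$$
Together with (1.5) and (1.1), this bounds the lengths of both steps by $\lambda+2E+2\rho\delta\le\lambda+3E$. □

## 2. Proof of Lemma 1

### 2.1. The algorithm

The **rounded cost** of a step is the rounded price of its list plus $\lceil|[P,X]|_w/E\rceil+\lceil|[X,P']|_w/E\rceil$. A **label** $(P,u,j,q)$ records a sequence of steps from a state at $A$ to $(P,u)$, with $j$ list entries in total and total rounded cost $q$.

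Stage $0$ consists of the labels $(A,u,0,0)$ for $u\in\boldsymbol D$. For $i=1,\dots,n$, stage $i$ is obtained as follows.

1. Extend every label of stage $i-1$ by every standard step.
2. Discard the labels with $j>n$ or $q>q_0$.
3. For every triple $(P,j,q)$ and every cell, consider the labels with that triple whose directions lie in the closure of the cell. Select a most clockwise and a most counterclockwise one. Retain only the selected labels.

A label at $B$ gives a route of cost at most $qE$.

By Statement 1.1, if $g^*<\infty$, then
$$\|A-B\|\le g^*\le g_1,\qquad g_1=(n+1)\rho\operatorname{perimeter}(\boldsymbol Q)+nc_r.$$
We run the procedure for every $\Lambda=2^m$, $m\in\mathbb Z$, between $\|A-B\|$ and $2g_1$. Among the labels at $B$ from all runs and stages, we return one with the least value $\bar g=qE$. If there is none, we report $g^*=\infty$.

### 2.2. Accuracy

Let $g^*<\infty$, and consider the run with $g^*<\Lambda\le2g^*$. Take any route of cost $g<\Lambda$ and apply Statement 1.3. Replace each list by a standard one with no more entries, no greater rounded price and no smaller capacity. This is possible because the rounded prices are at most $\Lambda/E+n\le q_0$.

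If the route has $k\ge1$ corners, choose nodes $P_0=A,P_1,\dots,P_k=B$ on its successive links. Let $u_i$ be the direction of the link containing the chosen node $P_i$. The route is then a sequence of $k\le n$ steps $(P_{i-1},u_{i-1})\to(P_i,u_i)$. A route without corners is a single step. Let $\lambda_i,p_i,j_i$ be the total length, rounded price and number of list entries of the first $i$ steps.

We claim that stage $i$ contains two labels at $P_i$, possibly equal, whose directions enclose $u_i$ and which both satisfy
$$j\le j_i,\qquad qE\le\lambda_i+p_iE+5iE.\qquad(2.1)$$
Rounding the prices adds at most $nE$. By (1.1), the last expression in (2.1) is therefore at most
$$g+3(n+1)E+nE+5nE\le g+12nE\le g+\varepsilon\Lambda/2<q_0E.\qquad(2.2)$$

For $i=0$, take the ends of the closure of the cell of $u_0$. To pass from $i-1$ to $i$, apply Statement 1.4. Replacing the step adds at most $3E$ to its length, and rounding its two segments adds at most $2E$. Thus item 1 produces two labels that enclose $u_i$ and satisfy (2.1). By (2.2), item 2 does not discard them. Item 3 retains, for each of them, a label with the same $P,j,q$ whose direction lies at least as far to the required side in the same closed cell. This proves the claim.

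At the last step, (2.2) gives $\bar g\le g+\varepsilon\Lambda/2\le g+\varepsilon g^*$. Taking the infimum over $g$ yields $\bar g\le(1+\varepsilon)g^*$.

### 2.3. Running time

There are polynomially many values of $\Lambda$. Each run has $O(N^2)$ nodes, $O(N^4)$ cells and $O(nq_0)$ standard lists. Hence the numbers of retained labels and of standard steps from a label are polynomial.

The standard lists are computed by the usual knapsack recursion on $(j,p)$. Adding angles corresponds to multiplying their integer vectors as complex numbers, so capacities are represented and compared exactly.

Directions are stored as unnormalized vectors. In type (i), $u'$ is a difference of nodes. In type (ii), it is the image of $u$ under an integer matrix of polynomial bit length. In type (iii), for the line $\langle\nu,X\rangle=\beta$, we may take
$$u'=\pm\big[\langle\nu,u\rangle(P'-P)-(\beta-\langle\nu,P\rangle)u\big],\qquad(2.3)$$
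with the sign of $\langle\nu,u\rangle$. The bracket is linear in $u$. Every stored vector is therefore obtained from a difference of nodes by at most $n$ matrices of polynomial bit length, and so has polynomial bit length.

To round the weighted length of a segment $\sigma$, cut it by the lines of $\mathcal H$ and evaluate $w$ at the midpoint of each piece. If all these values are finite, then $|\sigma|_w=\mu|\sigma|$, where the mean weight $\mu$ is rational. It remains to compare the rational number $\mu^2|\sigma|^2$ with $(qE)^2$ for $q\le q_0$.

Thus every geometric test is a sign test of an arithmetic formula of polynomial size in the data and the coordinates of at most two stored vectors. The total time is polynomial. □

## 3. Proof of Theorems 1–3

We return to the weight (0.1). For rational $\eta>0$, put $\boldsymbol R_j^\eta=\boldsymbol R_j+(-\eta,\eta)^2$. Define $w_\eta$ on $\boldsymbol Q$ by (0.1) with $\boldsymbol R_j^\eta$ in place of $\boldsymbol R_j$, and put $w_\eta=\infty$ outside $\boldsymbol Q$.

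The open polygon $\boldsymbol R_j^\eta$ is given by the inequalities
$$\langle\nu,X\rangle<\max_{Y\in\boldsymbol R_j}\langle\nu,Y\rangle+\eta(|\nu_1|+|\nu_2|),\qquad(3.1)$$
where $\nu$ runs over rational normals to the sides of $\boldsymbol R_j$ and over the coordinate vectors, with both signs. Hence $w_\eta$ is a regular weight, and $w_\eta\ge w$. Let $g^*_\eta$ be the infimum of the costs of routes for $w_\eta$.

**Statement 3.1.** $\limsup_{\eta\to0+}g^*_\eta\le f^*$.

***Proof.*** An admissible line becomes a route if each corner receives the cheapest single turn type that suffices. The line has positive distance from the obstacles and from the complement of $\boldsymbol Q$, so $w_\eta\le\rho$ on it for small $\eta$. Since the $\boldsymbol R_j$ are closed, $w_\eta\to w$ pointwise on the line. By bounded convergence, the cost of the route tends to the cost of the line. □

**Statement 3.2.** *Given a route with rational vertices and finite cost $g$ for $w_\eta$, and a rational $\kappa>0$, one can construct in polynomial time an admissible line $\boldsymbol L$ with rational vertices and $f(\boldsymbol L)\le g+\kappa$.*

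***Proof.*** Make the route reduced. Let $X$ be a corner with incoming vector $u_0$, outgoing vector $u'$ and angle $\alpha\in(0,\pi)$. Keep the shortest initial part $l_1,\dots,l_k$ of its list for which $\varphi_{l_1}+\dots+\varphi_{l_k}\ge\alpha$. If $k=1$, leave the corner unchanged.

Otherwise, for $1\le i<k$, let $u_i$ be a rational vector obtained, up to a positive factor, by rotating $u_0$ towards $u'$ through $\varphi_{l_1}+\dots+\varphi_{l_i}$. These vectors lie strictly inside the cone spanned by $u_0,u'$. Hence
$$u_1+\dots+u_{k-1}=su_0+tu',\qquad s,t>0.$$
Replace the corner by the chain that starts at $X-\tau su_0$, has links $\tau u_1,\dots,\tau u_{k-1}$, and ends at $X+\tau tu'$. It makes $k$ turns. The $i$-th has angle at most $\varphi_{l_i}$ and costs at most $c_{l_i}$.

Choose $\tau>0$ so that the chain has length at most $\kappa/(n\rho)$, and so that its points are closer to $X$ than both $\eta$ and one third of the shortest link. A rational $\tau$ of polynomial bit length suffices. Since $X$ is at distance at least $\eta$ from the obstacles, the chain avoids them. Doing this at every corner gives the required line. □

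It remains to choose $\eta$ without knowing how close a good line comes to the obstacles.

**Statement 3.3.** *One can compute an integer $b$, bounded by a polynomial in $\ell,n,\rho,1/\varepsilon$, such that the algorithm of Lemma 1 returns the same value $\bar g$, or the same verdict $g^*_\eta=\infty$, for all rational $\eta\in(0,2^{-b-1}]$.*

***Proof.*** Count the lines from (3.1) with repetitions. Then $M,N$, the values of $\Lambda$ and $E$, and the standard lists do not depend on $\eta$.

The lines of $\mathcal A$ have fixed normals and right-hand sides affine in $\eta$. The coordinates of nodes and the entries of the matrices (2.3) are therefore affine in $\eta$. Along any execution, the stored vectors are given by polynomials in $\eta$ of degree at most $n+1$, with coefficients of polynomial bit length. The weight is evaluated by testing (3.1) and membership in $\boldsymbol Q$.

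By Section 2.3, every test that depends on $\eta$ is thus the sign of a quotient of integer polynomials in $\eta$, of polynomial degree, with coefficients less than $2^b$ in absolute value. Here $b$ is a polynomial bound that holds for all executions.

By Cauchy's root bound, a nonzero integer polynomial with such coefficients has no root in $(0,2^{-b-1}]$. Each test consequently has one outcome on this whole interval. By induction on the number of tests, the algorithm makes the same choices for all these $\eta$. Finally, $\bar g=qE$ is determined by those choices. □

***Proof of Theorem 2.*** Apply Lemma 1 with accuracy $\varepsilon/2$ and the corresponding value $\eta=2^{-b-1}$. If the verdict is $g^*_\eta=\infty$, then by Statement 3.3 it holds for all smaller $\eta$. By Statement 3.1, no admissible line exists.

Otherwise the returned number satisfies $\bar g\le(1+\varepsilon/2)g^*_\eta$ for all smaller $\eta$. Statement 3.1 gives $\bar g\le(1+\varepsilon/2)f^*$. Apply Statement 3.2 to the returned route with $\kappa=\varepsilon\|A-B\|/2\le\varepsilon f^*/2$. □

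***Proof of Theorem 1.*** Replace all finite weights by $1$ and all prices by $0$, and apply Theorem 2 with $\varepsilon=1$. □

***Proof of Theorem 3.*** The case $k=1$ is trivial. The weight, extended by $\infty$ outside $\boldsymbol Q$, is regular with respect to the lines supporting the edges of the subdivision. Apply Lemma 1 with $n=k-1$ and a single turn type, of angle $\pi$ and price $0$. Then apply Statement 1.1. □

## 4. Proof of Theorem 4

We reduce from the NP-complete Subset Sum problem [12]. Let $n\ge5$, let $a_3,\dots,a_{n-2}$ be positive integers with sum $S$, and let $T\in[0,S]$ be an integer. The question is whether $\sum\xi_ka_k=T$ for some $\xi_k\in\{0,1\}$. Put $a_1=a_2=a_{n-1}=a_n=0$.

**Construction.** Let $\tan\varphi=1/(4n)$ and $s_k=\tan k\varphi$ for $0\le k\le n$. These slopes are rational, and
$$n\varphi<\tfrac14,\qquad s_n<0.3,\qquad s_k-s_{k-1}\ge\tfrac1{4n}.$$
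Put $H=4nS$ and $h_k=a_k/(s_k-s_{k-1})\le H$. Define points $C_k=(x_k,y_k)$ by
$$C_1=(0,0),\qquad C_{k+1}=C_k+100n^2H(8n)^k(1,s_k),\quad 1\le k<n.$$

The set $\boldsymbol Z$ is the union of $n$ zones. Zone $1$ is the point $C_1$, and zone $n$ is the point $C_n-(0,T)$. For $1<k<n$, zone $k$ is
$$\{x_k,\,x_k+h_k\}\times[y_k-H,\,y_k+H].$$
Only zones $3,\dots,n-2$ have two distinct abscissae. Finally, put
$$\theta=\frac1{2x_n},\qquad A=C_1-20x_n^2(1,0),\qquad B=C_n-(0,T)+20x_n^2(1,s_n).$$
All these numbers have polynomial bit length, and $\theta<1/(200n^2)<\varphi$. We use three properties of the construction.

**(a)** For $j\ge i+2$, the slope of $C_iC_j$ differs from every $s_k$ by at least $1/(64n^2)$. Indeed, it is the average of $s_i,\dots,s_{j-1}$ with weights $(8n)^i,\dots,(8n)^{j-1}$. It therefore falls short of $s_{j-1}$ by an amount between $1/(64n^2)$ and $1/(8n)$.

**(b)** A segment from zone $i$ to zone $j>i$ points to the right, and its slope is within $1/(200n^2)$ of that of $C_iC_j$. This holds because zone $k$ is within $H$ of $C_k$ in the maximum norm, while $x_j-x_i\ge800n^3H$.

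**(c)** For $X\in\boldsymbol Z$, the polar angles of $X-A$ and $B-X$ are within $\theta/2$ of $0$ and $n\varphi$, respectively. This follows from $\operatorname{diam}\boldsymbol Z<2x_n$.

**From a subset to a line.** Suppose $\sum\xi_ka_k=T$. Starting at $A$, use links of slopes $s_0,\dots,s_n$, and make the $k$-th turn at abscissa $x_k+\xi_kh_k$. Since $h_k(s_k-s_{k-1})=a_k$, the line supporting the link after this turn passes through
$$C_k-\Big(0,\ \sum_{i\le k}\xi_ia_i\Big).$$
Hence the $k$-th corner lies in zone $k$, and the last link reaches $B$. Every turn angle equals $\varphi$.

**From a line to a subset.** Suppose a line from $A$ to $B$ has between $1$ and $n$ corners, all in $\boldsymbol Z$, and all its turn angles are at most $\varphi$. By (c), it must turn through at least $n\varphi-\theta>(n-1)\varphi$ in total. It therefore has exactly $n$ corners.

Number its links $0,\dots,n$. Comparison with the first and last links shows that the polar angle of link $k$ is within $\theta/2$ of $k\varphi$. Thus link $k$ points to the right, and its slope is within $\theta$ of $s_k$.

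By (a) and (b), for $1\le k<n$, link $k$ either has both ends in one zone or goes from zone $k$ to zone $k+1$. Each zone contains at most two corners, so some link changes zone. Hence $B^{(k)}$ lies in zone $k$ for some $k$.

For any such $k$, suppose that zone $k$ contains a second corner. Then $3\le k\le n-2$. If that corner is $B^{(k+1)}$, link $k+1$ must leave zone $k$. If it is $B^{(k-1)}$, link $k-2$ must enter zone $k$. Both are impossible. Induction in both directions now shows that $B^{(k)}$ lies in zone $k$ for every $k$.

Write the abscissa of $B^{(k)}$ as $x_k+\xi_kh_k$ with $\xi_k\in\{0,1\}$. The rise from $B^{(1)}$ to $B^{(n)}$ is $y_n-T$. With the same abscissae and the exact slopes $s_k$, it would be $y_n-\sum\xi_ka_k$. These rises differ by at most $\theta x_n=1/2$. By integrality, $\sum\xi_ka_k=T$.

**Approximation.** Let the obstacles be the midpoint of $[A,B]$ and the sides of a large rectangle, and let the weight elsewhere be $1$. Give a turn the price $0$ in $\boldsymbol Z$ and the price $\Pi$ outside it.

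If the subset exists, the convex line constructed above is admissible and costs at most $2|A-B|$. Otherwise every admissible line has a corner outside $\boldsymbol Z$ and costs at least $\Pi$. Choosing $\Pi/|A-B|$ large enough excludes any given constant factor. □

## 5. Conclusion.

1. Among polygonal obstacles, the existence of a polygonal line with at most $n$ turns of angle at most $\varphi$ is decidable in polynomial time.
2. The optimization problem of [1], with a piecewise constant weight and angle-dependent turn prices, has an approximation scheme that satisfies all the constraints exactly. For weighted $k$-link paths, no additional links are needed.
3. Restricting the corners alone to a nonconvex set, or allowing turn prices that are discontinuous in the location, makes the problem NP-hard.
4. The running time in Theorems 2 and 3 is polynomial in $\rho$ rather than in $\log\rho$, and we have not tried to reduce its degree. Turn prices that are Lipschitz in the location, and bounds on the link lengths, are not covered by these results.
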